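# Exact minimax exponents for linear functionals in error-in-operator models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system of dimension $d$ whose matrix is observed with an error as large as the matrix itself. We treat additive Gaussian noise in the operator and linear regression with unknown design covariance, with $d$ proportional to the sample size $n$ and no sparsity. The minimax squared error for one coordinate of the solution is $n^{-\alpha+o(1)}$. Here $\alpha$ is the probability that a planar Brownian motion started at the origin reaches an explicit region before it hits the interval containing the spectrum. The formula holds locally around every limiting spectrum, and a single estimate attains it for all of them. The lower bound follows from an entropy inequality based on rotation invariance.

## 1 Introduction

Many statistical procedures end with a linear system whose matrix has itself been estimated. The classical theory of such problems (Efromovich and Koltchinskii, 2001; Hoffmann and Reiss, 2008) projects or thresholds the system until the error in the operator is small compared with what has to be inverted. Noskov, Puchkin and Spokoiny (2025) proposed to make the operator one more optimization variable, tied to its noisy version $\widehat\Sigma$ by a Frobenius penalty. For linear regression, they proved that the additional variables do not affect the leading terms of the risk. Spokoiny (2025) considered general noisy operators.

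These guarantees are also perturbative. In regression, they require the squared effective rank of the covariance $\Sigma$ to be at most of order $n$, and the regularization to dominate $\|\widehat\Sigma-\Sigma\|$. The present paper determines what an unknown operator costs when its error is not small. We let $d/n\to\gamma\in(0,\infty)$ and study two models.

**(G)** *Gaussian error in the operator.* One observes
$$\widehat\Sigma=\Sigma+n^{-1/2}W,\qquad Z=\Sigma\theta^\circ+\sigma n^{-1/2}\xi .$$
The matrix $W$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. The vector $\xi\sim\mathcal N(0,I_d)$ is independent of $W$. In this model the Frobenius penalty is a negative log-likelihood.

**(R)** *Random design regression.* One observes $Y_i=X_i^\top\theta^\circ+\varepsilon_i$, $1\le i\le n$, with independent $X_i\sim\mathcal N(0,\Sigma)$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. We put $\mathbb X=(X_1,\dots,X_n)$, $\widehat\Sigma=\mathbb X\mathbb X^\top/n$ and $Z=\mathbb XY/n$.

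The goal is to estimate $\ell^\top\theta^\circ$ for a given unit vector $\ell$. If $\Sigma$ is known and well conditioned, then $\ell^\top\Sigma^{-1}Z$ has squared error $O(1/n)$ in any dimension. Any slower rate is therefore caused by the error in the operator.

For (R) with $d>n$, root-$n$ inference is usually obtained from sparsity of $\theta^\circ$ or of a row of $\Sigma^{-1}$ (Zhang and Zhang, 2014; Bradic, Fan and Zhu, 2022), or from knowledge of $\Sigma$ (Chen, Liu and Mukherjee, 2024). For the related problem of explained variance, Verzelen and Gassiat (2018) proved inconsistency when $d\ge n^{1+c}$, and Kong and Valiant (2018) obtained consistency for some $n=o(d)$ by polynomial approximation.

The closest work is Lu (2026). It concerns optimal estimation of linear functionals in (R) under proportional growth and derives lower bounds from pairs of spectral priors. We borrow a change of variables from it, and we claim no priority for the worst-case rate in (R). To the best of our knowledge, the results for (G), the exponent for a given spectrum, and its adaptive attainment are new.

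Our estimate keeps the operator as a variable but changes the measure of fit. For $\operatorname{Im}z>0$, put
$$\widehat\omega(z)=z-\frac1n\operatorname{Tr}(z-\widehat\Sigma)^{-1}\ \text{ in (G)},\qquad \frac1{\widehat\omega(z)}=\frac1n\operatorname{Tr}\Big(z-\frac1n\mathbb X^\top\mathbb X\Big)^{-1}\ \text{ in (R)}.$$
In both cases $\operatorname{Im}\widehat\omega(z)\ge\operatorname{Im}z$. Let $Q_\eta=\{z:\operatorname{Im}z\ge\eta,\ |z|\le1/\eta\}$. Integrating with respect to area, define
$$\mathtt L(\theta,A)=\int_{Q_{1/\log n}}\Big|\ell^\top(\widehat\Sigma-z)^{-1}Z-\ell^\top\big(A-\widehat\omega(z)\big)^{-1}A\theta\Big|^2\,\mathrm d^2z .$$
Given bounds $a<b$ on the spectrum, we set
$$(\widehat\theta,\widehat A)\in\operatorname{argmin}\big\{\mathtt L(\theta,A):\ \|\theta\|\le1,\ aI_d\preceq A\preceq bI_d\big\}.\tag{1}$$
Fitting a spectral measure through the Marchenko–Pastur equation goes back to El Karoui (2008). Polyanskiy, Suresh and Wu (2017) used analytic continuation to find minimax exponents in a different problem.

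**Contribution.**

- We find the minimax exponent in both models, for every $\gamma$ and every limiting spectrum. It is a harmonic measure. It is always positive, and it equals one exactly up to an explicit critical dimension.
- We show that (1) attains this exponent without knowing the limiting spectrum, and that it can be computed by convex programming.
- We prove an information inequality for operators with unknown eigenvectors. Up to logarithmic factors, it reduces the lower bound for all estimators to a bound on one Cauchy transform.

**Notation.** We write $z-A$ for $zI_d-A$, and $\mathbb C_+$ for the open upper half-plane. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. The eigenvalues of $\Sigma$ are $\sigma_1,\dots,\sigma_d$, their empirical distribution is $\nu_\Sigma$, and $W_1$ is the Wasserstein distance. Positive constants $c,C$ change from line to line and depend only on parameters that stay fixed as $n\to\infty$. The resolution $\eta$ is at most $1/2$, so constant factors are absorbed into $\eta^{-C}$.

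**Paper organization.** Section 2 states the results, and Section 3 discusses computation. Sections 4–6 prove the three theorems. Auxiliary results are proved in the appendices.

## 2 Statistical properties of the error-in-operator estimate

**Assumption 2.1.** We have $d/n\to\gamma\in(0,\infty)$. The matrix $\Sigma$ is symmetric, with spectrum in a known interval $\mathcal I=[a,b]$, $0<a<b$. The other unknown parameters satisfy $\|\theta^\circ\|\le1$ and $0\le\sigma\le1$.

This assumption is in force throughout. Put $v(x)=1$ in (G) and $v(x)=x^2$ in (R). For a probability measure $\nu$ on $\mathcal I$ and $w\in\mathbb C$, define
$$\Phi_\nu(w)=\gamma\int\frac{v(x)\,\nu(\mathrm dx)}{|w-x|^2},\qquad \Phi_\Sigma(w)=\frac1n\sum_{j=1}^d\frac{v(\sigma_j)}{|w-\sigma_j|^2}.$$
Let $(B_u)$ be a planar Brownian motion started at $0$, and let $T$ be its hitting time of $\mathcal I$. Our exponent is
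$$\alpha(\nu)=\mathbb P\big(\Phi_\nu(B_u)<1\text{ for some }u<T\big).\tag{2}$$
Let $\mathcal P(\nu,r)$ be the set of triples $(\Sigma,\theta^\circ,\sigma)$ that satisfy Assumption 2.1 and $W_1(\nu_\Sigma,\nu)\le r$. The next two theorems hold in both models.

**Theorem 2.2.** For every $\nu$ and $\varepsilon>0$ there is $r>0$ such that, for all large $n$, the estimate (1) satisfies
$$\sup_{\mathcal P(\nu,r)}\mathbb E\big(\ell^\top\widehat\theta-\ell^\top\theta^\circ\big)^2\le n^{-\alpha(\nu)+\varepsilon}.$$

**Theorem 2.3.** For every $\nu$, $\varepsilon>0$ and $r>0$, and for all large $n$,
$$\inf_{\widehat\psi}\sup_{\mathcal P(\nu,r)}\mathbb E\big(\widehat\psi-\ell^\top\theta^\circ\big)^2\ge n^{-\alpha(\nu)-\varepsilon},$$
where the infimum is over all estimators.

The probability measures on $\mathcal I$ form a $W_1$-compact set, and (1) does not depend on $\nu$. A finite covering gives the global rate.

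**Corollary 2.4.** The minimax risk over all parameters satisfying Assumption 2.1 is $n^{-\alpha_*+o(1)}$, where $\alpha_*=\inf_\nu\alpha(\nu)$. It is attained by (1).

The exponent can often be computed.

**Proposition 2.5.**

(i) We always have $\alpha_*>0$. Moreover, $\alpha(\nu)=1$ if and only if $\Phi_\nu(0)\le1$. This condition reads $\gamma\int x^{-2}\nu(\mathrm dx)\le1$ in (G) and $\gamma\le1$ in (R).

(ii) If $a\le\sqrt{\gamma v(a)}\le b-a$, then the point mass at $a$ has
$$\alpha(\delta_a)=\frac4\pi\arctan\bigg[\Big(\frac{a^2}{\gamma v(a)}\Big)^{1/4}\bigg].$$

(iii) In (R) with $\gamma>1$, put $y_0=(1-a/b)/\sqrt\gamma$. Then
$$\alpha_*=\alpha(\delta_b)=\frac{\mathcal J(1/\sqrt\gamma)}{\mathcal J(1)},\qquad \mathcal J(s)=\int_{y_0}^s\frac{\mathrm dy}{\sqrt{y(y-y_0)(1-y_0y)}}.$$

(iv) In (G), the semicircle law $\nu$ on $\mathcal I$ has
$$\alpha(\nu)=\min\bigg\{1,\ \frac{2\log\big((\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)\big)}{\log\big(1+16\gamma/(b-a)^2\big)}\bigg\}.$$

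The class $\mathcal P(\delta_a,r)$ consists of the matrices $aI_d+\Sigma_0$ with $0\preceq\Sigma_0\preceq(b-a)I_d$ and $\operatorname{Tr}\Sigma_0\le rd$. It includes spiked covariances. For regression with $\gamma\ge1$ and $b/a\ge1+\sqrt\gamma$, part (ii) gives the local rate
$$n^{-\frac4\pi\arctan(\gamma^{-1/4})+o(1)},$$
which is $n^{-2/3+o(1)}$ when $d=9n$. This exponent does not depend on the condition number $b/a$, whereas the worst-case exponent in (iii) tends to zero as $b/a\to\infty$. Adapting to the spectrum thus gains a power of $n$ over the worst-case rate.

Theorem 2.3 rests on the following inequality. Let $M=\widehat\Sigma$ in (G) and $M=\mathbb X/\sqrt n$ in (R).

**Theorem 2.6.** Fix $\delta\in(0,1)$ and $\rho>0$, and assume $\gamma>1$ in (R). Let $\Lambda,\Psi$ be real diagonal matrices with $aI_d\preceq\Lambda\preceq bI_d$ and $\|\Psi\|\le1/2$. Suppose that
$$\mathcal U=\{w\in\mathbb C_+:\Phi_\Lambda(w)\le1+\delta\}$$
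lies at distance at least $\rho$ from $\mathcal I$, and put
$$\varkappa=\sup_{w\in\mathcal U}\Big|\frac1n\operatorname{Tr}\Psi(w-\Lambda)^{-1}\Big|.$$
Let $O$ be a Haar orthogonal matrix. Given $O$, draw $M$ from the model with $\Sigma=O\Lambda O^\top$, and independently draw $g\sim\mathcal N(0,I_d+O\Psi O^\top)$. Then, for all large $n$,
$$\mathcal{KL}\big(\operatorname{Law}(M,g),\ \operatorname{Law}(M)\otimes\mathcal N(0,I_d)\big)\le(\log n)^C\big(\|\Psi\|^2+n\varkappa^2\big)+\frac1n .$$

If $O$ were observed, the divergence would be of order $\|\Psi\|_{\rm F}^2$, which can be $d$ times larger than $\|\Psi\|^2$.

**Remark 2.7.** We determine the exponents but not the factors $n^{o(1)}$. The proofs use Gaussian observations, and the estimate uses the interval $\mathcal I$.

## 3 Computational aspects

Problem (1) is not convex as written, but it depends on $(\theta,A)$ only through a signed measure. If $A=\sum_jx_ju_ju_j^\top$ is the eigendecomposition, set
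$$\tau=\sum_j(\ell^\top u_j)(u_j^\top\theta)\,\delta_{x_j},\qquad F_\tau(w)=\int\frac{x}{x-w}\,\tau(\mathrm dx).$$
Then $\|\tau\|_{\rm TV}\le1$, $\ell^\top(A-w)^{-1}A\theta=F_\tau(w)$ and $\ell^\top\theta=F_\tau(0)$. The objective is a convex quadratic function $\mathtt L(\tau)$.

Let $\tau^\circ$ correspond to $(\theta^\circ,\Sigma)$. We prove Theorem 2.2 for the estimate $F_{\widehat\tau}(0)$, where $\widehat\tau$ is any real signed measure on $\mathcal I$ with
$$\|\widehat\tau\|_{\rm TV}\le1,\qquad \mathtt L(\widehat\tau)\le2\,\mathtt L(\tau^\circ)+1/n.\tag{3}$$
The minimizer (1) satisfies (3). For large $n$, so does the minimizer over measures on $n$ equally spaced points of $\mathcal I$: moving the atoms of $\tau^\circ$ to the grid changes $F_{\tau^\circ}(\widehat\omega(z))$ by at most $(\log n)^C/n$. It therefore suffices to solve a least squares problem over the unit $\ell_1$-ball of $\mathbb R^n$ and report the sum of the coefficients.

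## 4 Proof of Theorem 2.2

Put $h_0=0$ in (G) and $h_0=\operatorname{Tr}\Sigma/n$ in (R), and define
$$h(w)=w+h_0+\frac1n\sum_j\frac{v(\sigma_j)}{w-\sigma_j}.$$
Then $\operatorname{Im}h(w)=(1-\Phi_\Sigma(w))\operatorname{Im}w$. We use two classical facts.

- The map $h$ sends $\{w\in\mathbb C_+:\Phi_\Sigma(w)<1\}$ conformally onto $\mathbb C_+$ (Biane, 1997). Denote its inverse by $\omega$.
- The function $z-\omega(z)$ in (G), and $1/\omega(z)$ in (R), equals $\int(z-y)^{-1}\mathfrak m_0(\mathrm dy)$ for a finite positive measure $\mathfrak m_0$ (Pastur, 1972; Marchenko and Pastur, 1967).

Let $G(z)=(z-\widehat\Sigma)^{-1}$, and set
$$\bar G(z)=(\omega-\Sigma)^{-1}\ \text{ in (G)},\qquad \bar G(z)=\frac{\omega}{z}(\omega-\Sigma)^{-1}\ \text{ in (R)}.$$
The equation $h(\omega)=z$ gives
$$\frac1n\operatorname{Tr}\bar G=z-\omega\ \text{ in (G)},\qquad \frac1n\operatorname{Tr}\bar G=\frac1\omega+\frac{d/n-1}{z}\ \text{ in (R)}.\tag{4}$$
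The same identities hold with $(G,\widehat\omega)$ in place of $(\bar G,\omega)$. Since $|h'|\ge1-\Phi_\Sigma$, we also have
$$J(z):=1-\Phi_\Sigma(\omega(z))=\frac{\operatorname{Im}z}{\operatorname{Im}\omega(z)},\qquad |\omega'(z)|\le\frac1{J(z)}.\tag{5}$$
In particular, $\operatorname{Im}\omega\ge\eta$ and $|\omega|+|\omega'|+\|\bar G\|\le\eta^{-C}$ on $Q_\eta$. The next lemma is standard, and Appendix A.1 contains a proof.

**Lemma 4.1.** For all $\eta\le1/2$, $z\in Q_\eta$ and unit vectors $u,u'$,
$$\|\mathbb EG-\bar G\|\le\frac{\eta^{-C}}n,\qquad \operatorname{Var}(u^\top Gu')\le\frac{\eta^{-C}}n,\qquad \operatorname{Var}(\operatorname{Tr}G)\le\eta^{-C}.$$

Let $D=F_{\widehat\tau}-F_{\tau^\circ}$, so that the estimation error is $D(0)$. In the rest of this section $\eta=1/\log n$.

**Step 1: $D$ is small on the range of $\omega$.** For $z\in Q_\eta$ put
$$e_1(z)=\big|\ell^\top(\widehat\Sigma-z)^{-1}Z-F_{\tau^\circ}(\omega)\big|,\qquad e_2(z)=\sup_{x\in\mathcal I}\Big|\frac x{x-\widehat\omega}-\frac x{x-\omega}\Big|.$$
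Given $M$, the mean of $\ell^\top(\widehat\Sigma-z)^{-1}Z$ is $-\ell^\top G\Sigma\theta^\circ$ in (G) and $\ell^\top(I_d-zG)\theta^\circ$ in (R). Its conditional variance is at most $\eta^{-C}/n$. In either model, replacing $G$ by $\bar G$ turns the mean into $F_{\tau^\circ}(\omega)$. Lemma 4.1 gives $\mathbb Ee_1^2\le\eta^{-C}/n$.

If $\operatorname{Im}w\ge\eta$, then $|w|/|x-w|\le1+b/\eta$. Together with (4), this yields
$$e_2\le\eta^{-C}\min\Big\{|\widehat\omega-\omega|,\ \Big|\frac1{\widehat\omega}-\frac1\omega\Big|\Big\}\le\frac{\eta^{-C}}n\,|\operatorname{Tr}(G-\bar G)|.$$
Hence $\mathbb Ee_2^2\le\eta^{-C}/n$ and $\mathbb E\,\mathtt L(\tau^\circ)\le\eta^{-C}/n$. By the triangle inequality,
$$\|D\circ\omega\|_{L_2(Q_\eta)}\le\mathtt L(\widehat\tau)^{1/2}+\mathtt L(\tau^\circ)^{1/2}+2\|e_2\|_{L_2(Q_\eta)}.$$
Using (3), we obtain
$$\mathbb E\,\|D\circ\omega\|_{L_2(Q_\eta)}^2\le(\log n)^C/n.\tag{6}$$

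**Step 2: a fixed compact set.** A Brownian path that enters the open set $\{\Phi_\nu<1\}\setminus\mathcal I$ before time $T$ almost surely visits a non-real point of it before $T$. By exhaustion, we can choose a compact set $\mathcal K\subset\mathbb C_+\cap\{\Phi_\nu<1\}$ and $\rho\in(0,a)$ as follows. The path hits $\mathcal K$ or its complex conjugate before the closed $\rho$-neighborhood of $\mathcal I$ with probability $\alpha'\ge\alpha(\nu)-\varepsilon/2$.

On $\mathcal K$ we have $|\Phi_\Sigma-\Phi_\nu|\le C(r+|d/n-\gamma|)$. For small $r$ and large $n$, it follows that $\Phi_\Sigma\le1-c$ on $\mathcal K$, uniformly over $\mathcal P(\nu,r)$. Thus, for $w\in\mathcal K$, we have $\omega(h(w))=w$, and a disc of fixed radius around $h(w)$ lies in $Q_\eta$. The mean value inequality for the holomorphic function $D\circ\omega$ and (6) give
$$\mathbb E\max_{\mathcal K}|D|^2\le(\log n)^C/n.$$

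**Step 3: analytic continuation.** The function $\log|D|$ is subharmonic off $\mathcal I$. Moreover, $|D(\bar w)|=|D(w)|$ and $|D(w)|\le2b/\operatorname{dist}(w,\mathcal I)$. Stop the Brownian motion when it first meets one of the sets from Step 2. Optional stopping gives
$$|D(0)|\le\Big(\max_{\mathcal K}|D|\Big)^{\alpha'}(2b/\rho)^{1-\alpha'}.$$
By Jensen's inequality, $\mathbb E|D(0)|^2\le C\big((\log n)^C/n\big)^{\alpha'}\le n^{-\alpha(\nu)+\varepsilon}$ for large $n$. $\square$

## 5 Proof of Theorem 2.3

We need two facts from potential theory, proved in Appendix B. Let $\alpha_\delta$ be the probability (2) with the level $1$ replaced by $1+\delta$.

**Lemma 5.1.** We have $\alpha_\delta\downarrow\alpha(\nu)$ as $\delta\downarrow0$.

**Lemma 5.2.** Let $E\subset U\subset(\mathbb C\cup\{\infty\})\setminus\mathcal I$, where $E$ is compact and nonempty, $U$ is open, and both are symmetric about the real axis. Suppose that the probability that $(B_u)$ enters $U$ before time $T$ is less than some $\beta<1$. Then for every $n\ge2$ there is $\phi:\mathcal I\to[-1,1]$, with zero integral and total variation at most $C\log n$, such that $F(w)=\int_{\mathcal I}(w-x)^{-1}\phi(x)\,\mathrm dx$ satisfies
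$$\max_E|F|\le n^{-1/2},\qquad |F(0)|\ge cn^{-\beta/2}.$$

Suppose first that $\alpha(\nu)=1$. Fix an admissible $\Sigma$, take $\sigma=1$, and compare $\theta^\circ=0$ with $\theta^\circ=n^{-1/2}\ell$. The Kullback–Leibler divergence is bounded, so the minimax risk is at least $c/n$.

From now on $\alpha(\nu)<1$. In (R) this forces $\gamma>1$, by Proposition 2.5(i). After a rotation, $\ell$ is the first basis vector.

**Step 1: reduction to an entry of $\Sigma^{-1}$.** Put $p(\Sigma)=\ell^\top\Sigma^{-1}\ell$. It suffices to prove the bound, up to a constant factor, for estimating $p(\Sigma)$ from $M$ under the constraint $W_1(\nu_\Sigma,\nu)\le r/2$.

In (G), take $\theta^\circ=a\Sigma^{-1}\ell$ and $\sigma=0$. Then $Z=a\ell$ carries no information, and the target is $a\,p(\Sigma)$.

In (R), we use the change of variables of Lu (2026). Given $V\sim\mathcal N(0,\Sigma)$, generate an independent $\xi\sim\mathcal N(0,a)$ and set
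$$X=\Big(\frac{V_1+\xi}{\sqrt2},V_2,\dots,V_d\Big),\qquad Y=c_*\frac{V_1-\xi}{\sqrt2},\qquad c_*^2=\frac{\min\{a,1\}}b .$$
This Gaussian pair follows model (R). The vector $(X,Y/c_*)$ is an orthogonal image of $(V,\xi)$, so $\operatorname{Cov}X$ has spectrum in $\mathcal I$. It differs from $\Sigma$ by a matrix of rank at most two, which moves $\nu_\Sigma$ by $O(1/d)$ in $W_1$. Also $a\|\theta^\circ\|^2+\sigma^2\le\mathbb EY^2\le\min\{a,1\}$, so the parameters are admissible. The precision matrix of $(X,Y)$ gives
$$\theta_1^\circ=c_*\,\frac{1-a\,p(\Sigma)}{1+a\,p(\Sigma)},$$
a bi-Lipschitz function of $p(\Sigma)\in[1/b,1/a]$.

**Step 2: choice of the spectrum.** Fix $\delta\in(0,1/2)$ such that $\delta(b-a)<r/2$ and such that $\beta=\alpha_{5\delta}+\delta$ satisfies
$$\beta+2\delta<\min\{1,\alpha(\nu)+\varepsilon\}.\tag{7}$$
This is possible by Lemma 5.1. Let $N=\lfloor\delta d\rfloor$. The first $N$ diagonal entries of $\Lambda$ are $x_j=a+(b-a)j/N$, and the remaining ones are equally spaced quantiles of $\nu$. Then $\nu_\Lambda$ converges to $\nu'=(1-\delta)\nu+\delta\operatorname{Uniform}(\mathcal I)$, so $W_1(\nu_\Lambda,\nu)\le r/2$ for large $n$.

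For fixed $\rho\le b-a$, a point $w$ within distance $\rho$ of $\mathcal I$ has at least $N\rho/(b-a)-1$ grid points within distance $2\rho$. For large $n$ this gives $\Phi_\Lambda(w)\ge c\delta/\rho$, with $c$ independent of $\rho$. Fix $\rho$ so small that this exceeds $2$. The set $\mathcal U$ of Theorem 2.6 then lies at distance at least $\rho$ from $\mathcal I$.

At such distances, $\Phi_\Lambda$ converges uniformly to $\Phi_{\nu'}\ge(1-\delta)\Phi_\nu$. Consequently, for large $n$,
$$\mathcal U\subset E:=\{w:\operatorname{dist}(w,\mathcal I)\ge\rho,\ \Phi_\nu(w)\le1+4\delta\}\cup\{\infty\}.$$

**Step 3: an invisible perturbation.** Apply Lemma 5.2 to $E$ and $U=(\{\Phi_\nu<1+5\delta\}\cup\{\infty\})\setminus\mathcal I$. Put
$$\Psi=n^{-\delta}\operatorname{diag}\big(\phi(x_1),\dots,\phi(x_N),0,\dots,0\big).$$
The error of a Riemann sum is at most the mesh times the total variation. Hence $\operatorname{Tr}\Psi=O(\log n)$ and, uniformly in $w\in E\cup\{0\}$,
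$$\operatorname{Tr}\Psi(w-\Lambda)^{-1}=n^{-\delta}\Big(\frac N{b-a}F(w)+O(\log n)\Big).$$
It follows that
$$\|\Psi\|\le n^{-\delta},\qquad \varkappa\le Cn^{-1/2-\delta},\qquad \frac1d\big|\operatorname{Tr}\Psi\Lambda^{-1}\big|\ge cn^{-\beta/2-\delta}.\tag{8}$$

**Step 4: two priors.** Let $\mathbb P_1$ be the law of $(O,M,g)$ in Theorem 2.6, and let $\mathbb P_0$ be the same law with $\Psi=0$. By that theorem, (8) and Pinsker's inequality, the total variation distance between the two laws of $(M,g)$ tends to zero.

Choose measurably an orthogonal matrix $R_g$ with $R_gg=\|g\|\ell$, and put $\Sigma'=R_g\Sigma R_g^\top$. Let $M'=R_gMR_g^\top$ in (G) and $M'=R_gM$ in (R). Given $(O,g)$, the observation $M'$ follows the model with matrix $\Sigma'$. We have thus constructed two priors on $\Sigma'$, both supported on matrices with spectrum $\Lambda$, whose data distributions are asymptotically indistinguishable.

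With $y=O^\top g$, we have $p(\Sigma')=y^\top\Lambda^{-1}y/\|y\|^2$. Under $\mathbb P_k$, $k\in\{0,1\}$, the law of $y$ is $\mathcal N(0,I_d+k\Psi)$. Chebyshev's inequality gives
$$p(\Sigma')=\frac1d\operatorname{Tr}\Lambda^{-1}+\frac kd\operatorname{Tr}\Psi\Lambda^{-1}+O_{\mathbb P_k}(n^{-1/2}).$$
By (7) and (8), the two centers differ by at least $cn^{-\beta/2-\delta}$, which is much larger than $n^{-1/2}$. Rounding an estimator to the nearer center gives a test, and the two error probabilities of any test sum to at least $1-o(1)$. Under one of the priors, the squared risk is therefore at least $cn^{-\beta-2\delta}$. Inequality (7) finishes the proof. $\square$

## 6 Proof of Theorem 2.6

We add the last portion of the noise gradually and follow the divergence. Rotation invariance turns its dissipation into a quadratic form with weights $(\lambda_i-\lambda_j)^{-2}$, where $\lambda_i$ are the observed eigenvalues. The same weights drive the eigenvector flow of Bourgade and Yau (2017). Everything except smooth spectral averages is then forgotten quickly. A logarithmic resolution suffices, so we set $\eta=(\log n)^{-3}$.

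**Step 1: a heat flow.** Let $t_0=(1+\delta)^{-1/2}$ and $t\in[t_0,1]$.

- In (G), put $M_t=H_t=\Sigma+\sqrt{t/n}\,W$.
- In (R), let $\sqrt n\,M_t$ have $n$ independent $\mathcal N(0,\Sigma-(1-t)aI_d)$ columns, and put $H_t=M_tM_t^\top$.

Given $O$, the matrix $M_t$ is independent of $g$, and $M_1$ has the law of $M$. The conditional density $p_t(M\mid O)$ solves $\partial_tp_t=(c_0/n)\Delta_Mp_t$. The Laplacian refers to the Frobenius inner product, with $c_0=1$ in (G) and $c_0=a/2$ in (R).

The matrix $H_t$ is again an instance of our model, with $n/t$ in place of $n$ in (G) and a shifted covariance in (R). In this section, $G$, $\bar G$ and $\omega$ refer to that instance. Lemma 4.1 applies to it uniformly in $t$.

Put $w=\omega(z)$ in (G) and $w=\omega(z)+(1-t)a$ in (R). Since $x-(1-t)a\ge tx$ on $\mathcal I$, in both models $\Phi_\Lambda(w)\le t^{-2}$. Thus $w\in\mathcal U$. Writing $\Psi_O=O\Psi O^\top$, we get
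$$|\operatorname{Tr}\Psi_O\bar G(z)|\le\eta^{-C}n\varkappa,\qquad z\in Q_\eta.\tag{9}$$
Moreover, for all $z\in\mathbb C_+$, the point $\omega(z)$ is at distance at least $\rho$ from the population spectrum of this instance.

Let $L_O$ be the density of $\mathcal N(0,I_d+\Psi_O)$ with respect to $\mathcal N(0,I_d)$. Define
$$f_t(M,g)=\frac{\int p_t(M\mid O)L_O(g)\,\mathrm dO}{\int p_t(M\mid O)\,\mathrm dO},\qquad K(t)=\mathbb E\log f_t(M_t,g).$$
We must bound $K(1)$. The numerator and denominator solve the same heat equation, so integration by parts gives
$$-K'(t)=\frac{c_0}n\,\mathbb E\|\nabla_M\log f_t\|_{\rm F}^2 .\tag{10}$$
This computation is legitimate because both are mixtures of nondegenerate Gaussian densities over a compact group, and their logarithmic derivatives grow at most polynomially.

Let $s=\nabla_g\log f_t$ and $S_O=I_d-(I_d+\Psi_O)^{-1}$. Then
$$s=\mathbb E\big[S_Og\mid M_t,g\big],\qquad \|S_O\|\le2\|\Psi\|\le1.\tag{11}$$
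The Gaussian logarithmic Sobolev inequality (Gross, 1975), applied conditionally on $M_t$, states that
$$K(t)\le\tfrac12\,\mathbb E\|s\|^2.\tag{12}$$
Since $\|s\|\le\|g\|$, we have in particular $K(t)\le d$.

**Step 2: rotation invariance.** Fix $t$ and write $H=H_t$. The Gaussian likelihood shows that $f_t$ is a smooth function of $(H,g)$, defined for all symmetric $H$. Let $\Gamma$ be the symmetric gradient of $\log f_t$ in $H$. We work in an eigenbasis of $H$, with eigenvalues $\lambda_i$.

By invariance of the Haar measure, $f_t$ is unchanged under $(H,g)\mapsto(VHV^\top,Vg)$ for orthogonal $V$. Differentiating along a rotation in the $(i,j)$ plane gives
$$s_ig_j-s_jg_i=2(\lambda_i-\lambda_j)\Gamma_{ij}.\tag{13}$$
In (G), $\nabla_M\log f_t=\Gamma$. In (R), $\nabla_M\log f_t=2\Gamma M_t$, whose squared norm is $2\sum_{i,j}(\lambda_i+\lambda_j)\Gamma_{ij}^2$.

Standard bounds for Gaussian matrices (Davidson and Szarek, 2001) provide a constant $R$ and an event $\mathcal E_1$ of probability at least $1-Ce^{-cn}$ on which $\|H\|\le R-1$. In (R), we may also require on $\mathcal E_1$ that every nonzero eigenvalue is at least $c$, because $\gamma>1$. In both models,
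$$\sum_{\lambda_i\ne\lambda_j}\Gamma_{ij}^2\le C\|\nabla_M\log f_t\|_{\rm F}^2\quad\text{on }\mathcal E_1.\tag{14}$$

**Step 3: separating the smooth averages.** Put $P(x)=\eta/(x^2+\eta^2)$ and
$$k_{ij}=\frac1{n\eta}\int_{-R}^RP(\lambda_i-x)P(\lambda_j-x)\,\mathrm dx .$$
Restricting the integral to $|x-\lambda_i|\le\eta$, or extending it to $\mathbb R$, we find that on $\mathcal E_1$
$$\frac13\le n\,k_{ij}\big((\lambda_i-\lambda_j)^2+\eta^2\big)\le2\pi.\tag{15}$$
Together with (13) and (14), this gives on $\mathcal E_1$
$$\frac Cn\|\nabla_M\log f_t\|_{\rm F}^2\ge\frac12\sum_{i,j}k_{ij}(s_ig_j-s_jg_i)^2=\sum_is_i^2\sum_jk_{ij}g_j^2-\mathcal T,\tag{16}$$
where
$$\mathcal T=\frac1{n\eta}\int_{-R}^R\big(g^\top P(H-x)s\big)^2\,\mathrm dx\ge0 .$$

We first bound $\mathcal T$. Use (11) and Jensen's inequality, and then compute the mean and variance of a Gaussian quadratic form given $(O,H)$. Since $S_O(I_d+\Psi_O)=\Psi_O$, we get
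$$\mathbb E\big(g^\top P(H-x)s\big)^2\le\mathbb E\big(g^\top P(H-x)S_Og\big)^2\le\mathbb E\big(\operatorname{Tr}\Psi_OP(H-x)\big)^2+Cd\eta^{-2}\|\Psi\|^2 .$$
Here $P(H-x)=-\operatorname{Im}G(x+\mathrm i\eta)$. Apply Lemma 4.1, given $O$, to each column of $O$. The triangle inequality gives
$$\mathbb E\big|\operatorname{Tr}\Psi_O(G-\bar G)\big|^2\le\eta^{-C}n\|\Psi\|^2 .$$
Combining this with (9), we obtain
$$\mathbb E\,\mathcal T\le\eta^{-C}\big(\|\Psi\|^2+n\varkappa^2\big).\tag{17}$$

**Step 4: fast dissipation.** Call an eigenvalue $\lambda_i\in[-R,R]$ *isolated* if
$$\frac1n\sum_j\frac1{(\lambda_i-\lambda_j)^2+\eta^2}<c_1\eta^{-1/2}.$$
The following lemma is proved in Appendix A.2.

**Lemma 6.1.** For a sufficiently small constant $c_1>0$, the expected number of isolated eigenvalues is at most $\eta^{-C}$, uniformly in $t\in[t_0,1]$.

Let $\Pi$ be the spectral projector of $H$ onto the isolated eigenvalues. By (11), Jensen's inequality and Lemma 6.1,
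$$\mathbb E\|\Pi s\|^2\le\mathbb E\|\Pi S_Og\|^2\le C\|\Psi\|^2\,\mathbb E\operatorname{Tr}\Pi\le\eta^{-C}\|\Psi\|^2.\tag{18}$$

On $\mathcal E_1$, inequality (15) gives $\sum_jk_{ij}\ge c$ and $\max_jk_{ij}\le2\pi/(n\eta^2)$. Given $(O,H)$, the covariance of $g$ lies between $I_d/2$ and $3I_d/2$. The Hanson–Wright inequality and a union bound therefore provide an event $\mathcal E\subset\mathcal E_1$, with $\mathbb P(\mathcal E^c)\le Cde^{-cn\eta^2}$, on which
$$\sum_jk_{ij}g_j^2\ge\frac14\sum_jk_{ij}\quad\text{for all }i.$$
By (15), on $\mathcal E$ we have
$$\sum_is_i^2\sum_jk_{ij}g_j^2\ge c\eta^{-1/2}\big(\|s\|^2-\|\Pi s\|^2\big).\tag{19}$$
Also, $\mathbb E\|s\|^2\mathbb 1_{\mathcal E^c}\le\mathbb E\|g\|^2\mathbb 1_{\mathcal E^c}\le n^{-2}$ for large $n$.

**Step 5: final bound.** Multiply (16) by $\mathbb 1_{\mathcal E}$ and take expectations. Relations (10), (12) and (17)–(19) give
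$$-K'(t)\ge c\eta^{-1/2}\Big(K(t)-n^{-2}-\eta^{-C}\big(\|\Psi\|^2+n\varkappa^2\big)\Big).$$
Since $K(t_0)\le d$, Grönwall's inequality yields
$$K(1)\le d\,e^{-c(1-t_0)(\log n)^{3/2}}+n^{-2}+(\log n)^C\big(\|\Psi\|^2+n\varkappa^2\big).$$
The first two terms sum to at most $1/n$ for large $n$. $\square$

## A Auxiliary results: resolvents

### A.1 Proof of Lemma 4.1

The argument is uniform over spectra in $[a/2,b]$ and over ratios $d/n$ in a compact subset of $(0,\infty)$. In (G), $n$ need not be an integer.

The gradients of $u^\top Gu'$ and $\operatorname{Tr}G$ in $\widehat\Sigma$ have Frobenius norms at most $\eta^{-2}$ and $\sqrt d\,\eta^{-2}$. Passing to the underlying standard Gaussian variables multiplies them by at most $\sqrt{2/n}$ in (G) and $2(b\|\widehat\Sigma\|/n)^{1/2}$ in (R). Since $\mathbb E\|\widehat\Sigma\|\le C$, the Gaussian Poincaré inequality gives both variance bounds.

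Gaussian integration by parts yields
$$(z-\Sigma)\,\mathbb EG=I_d+\tfrac1n\mathbb E\big[G\operatorname{Tr}G+G^2\big]\quad\text{in (G)},$$
$$z\,\mathbb EG=I_d+\Sigma\,\mathbb E\Big[\big(1+\tfrac1n\operatorname{Tr}\widehat\Sigma G\big)G+\tfrac1nG\widehat\Sigma G\Big]\quad\text{in (R)}.$$
In (R), note that $\widehat\Sigma G=zG-I_d$ and $1+\frac1n\operatorname{Tr}\widehat\Sigma G=z/\widehat\omega$.

Put $\widetilde\omega=\mathbb E\widehat\omega$ in (G) and $1/\widetilde\omega=\mathbb E(1/\widehat\omega)$ in (R). Then $\operatorname{Im}\widetilde\omega\ge\eta$ and $|\widetilde\omega|\le\eta^{-C}$. In (R), this holds because $1/\widetilde\omega$ is the Cauchy transform of a probability measure with bounded first moment.

By the variance bound, replacing the traces by their means costs $O(\eta^{-C}/n)$ in operator norm. Up to such an error, $\mathbb EG$ is therefore given by the formula for $\bar G$ with $\widetilde\omega$ in place of $\omega$. Taking the trace gives
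$$|h(\widetilde\omega)-z|\le\eta^{-C}/n .$$
If this bound exceeds $\eta/2$, the lemma is trivial after enlarging $C$. Otherwise $h(\widetilde\omega)\in Q_{\eta/2}$, so $\widetilde\omega=\omega(h(\widetilde\omega))$. The bound on $\omega'$ then gives $|\widetilde\omega-\omega(z)|\le\eta^{-C}/n$, and the claim follows. $\square$

### A.2 Proof of Lemma 6.1

By (4), $\frac1n\operatorname{Tr}\bar G$ is the Cauchy transform of a positive measure $\mathfrak m$. It equals $\mathfrak m_0$ in (G) and $\mathfrak m_0+(d/n-1)\delta_0$ in (R).

**Step 1: the deterministic measure.** We claim that
$$\int\frac{\mathfrak m(\mathrm dy)}{(x-y)^2+\eta^2}\ge c\eta^{-1/2}\quad\text{for }x\in\operatorname{supp}\mathfrak m,\ |x|\le R+1.\tag{20}$$
At the atom in (R) this is immediate, so consider $x\in\operatorname{supp}\mathfrak m_0$.

Recall that $\omega$ stays at distance at least $\rho$ from the population spectrum. Hence $|\omega|\le|z|+C$, and $\Phi_\Sigma$ has bounded gradient on the range of $\omega$. By (5), $|\nabla J|\le C/J$, so $J^2$ is Lipschitz on $\mathbb C_+$.

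The integral $\int|z-y|^{-2}\mathfrak m_0(\mathrm dy)$ equals $1/J-1$ in (G) and $1/(J|\omega|^2)$ in (R). In (R) we have $|\omega|\ge c$, because $\Phi_\Sigma(\omega)<1$ while $\Phi_\Sigma(0)=d/n\ge1+c$.

For $\mathfrak m_0$-almost every $x$, this integral tends to infinity as $z\to x$ vertically, by the differentiation theorem for measures. At such points $J$ tends to zero, and therefore $J(x+\mathrm i\eta)\le C\sqrt\eta$. By continuity, this bound extends to all of $\operatorname{supp}\mathfrak m_0$. This proves (20).

**Step 2: eigenvalues near the support.** Take an $\eta$-net of $\operatorname{supp}\mathfrak m\cap[-R-1,R+1]$ with $O(1/\eta)$ points. By Lemma 4.1 and Chebyshev's inequality, outside an event of probability $\eta^{-C}n^{-2}$, the sum
$$\frac1n\sum_j\frac1{(x-\lambda_j)^2+\eta^2}=-\frac{\operatorname{Im}\operatorname{Tr}G(x+\mathrm i\eta)}{n\eta}$$
is within $1$ of the integral in (20) at every net point. Moving $x$ by at most $2\eta$ changes this sum by a factor of at most $9$. For small $c_1$, no eigenvalue within $\eta$ of the support is then isolated. The exceptional event contributes at most $d\eta^{-C}n^{-2}$ to the expected count.

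**Step 3: eigenvalues away from the support.** We follow the idea of Haagerup and Thorbjørnsen (2005). On bounded sets, Lemma 4.1 gives
$$|\mathbb E\operatorname{Tr}G-\operatorname{Tr}\bar G|\le C(\operatorname{Im}z)^{-C}.$$
By the Helffer–Sjöstrand formula, there is a fixed $k$ such that every smooth $\varphi$ supported in $[-R-1,R+1]$ satisfies
$$\Big|\mathbb E\operatorname{Tr}\varphi(H)-n\int\varphi\,\mathrm d\mathfrak m\Big|\le C\|\varphi\|_{C^k}.$$
Choose $\varphi\ge0$ that vanishes on $\operatorname{supp}\mathfrak m$ and equals $1$ at the points of $[-R,R]$ at distance at least $\eta$ from it. This is possible with $\|\varphi\|_{C^k}\le\eta^{-C}$. The expected number of the remaining eigenvalues is thus at most $\eta^{-C}$. $\square$

## B Auxiliary results: harmonic measure

Let $\zeta(w)$ be the conformal map of $(\mathbb C\cup\{\infty\})\setminus\mathcal I$ onto the unit disc defined by
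$$w=\frac{a+b}2+\frac{b-a}4\Big(\zeta+\frac1\zeta\Big).$$
The origin is mapped to $\zeta_0=-(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$.

### B.1 Proof of Lemma 5.1

The function $\Phi_\nu$ is lower semicontinuous on $\mathbb C$. On the intersection of the events defining $\alpha_\delta$, the path therefore meets the closed set $\{\Phi_\nu\le1\}$ at a first time $S\le T$. We show that it then almost surely enters $\{\Phi_\nu<1\}$ before $T$.

Off $\mathcal I$, the function $\Phi_\nu$ is smooth and has nonzero gradient: its vertical derivative is nonzero at non-real points, and its horizontal derivative is nonzero at real ones. If $S<T$, the strong Markov property shows that the path enters $\{\Phi_\nu<1\}$ immediately.

Suppose $S=T$. Almost surely $B_T\in(a,b)$. Hence, for some rational $q<T$, the time $T$ is the first zero $T_q$ of $\operatorname{Im}B$ after $q$. Each $T_q$ is independent of $\operatorname{Re}B$. By time reversal, there is almost surely $u\in(q,T_q)$ with $\operatorname{Re}B_u=\operatorname{Re}B_{T_q}$. Since $\operatorname{Im}B_u\ne0$, we get $\Phi_\nu(B_u)<\Phi_\nu(B_T)\le1$. $\square$

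### B.2 Proof of Lemma 5.2

Choose a finite union $E'\subset\zeta(U)$ of closed discs, symmetric about the real axis, whose interior contains $\zeta(E)$. Let $u(\zeta)$ be the probability that Brownian motion started at $\zeta$ hits $E'$ before the unit circle. Then $u=1$ on $E'$. By conformal invariance $u(\zeta_0)<\beta$, so $\zeta_0\notin E'$.

The function $u$ is the Green potential of the equilibrium measure $\varpi$ of $E'$, a finite symmetric measure on $\partial E'$ (Port and Stone, 1978):
$$u(\zeta)=\int\log\Big|\frac{1-\bar\xi\zeta}{\zeta-\xi}\Big|\,\varpi(\mathrm d\xi).$$
The kernel is continuous on $(\zeta(E)\cup\{\zeta_0\})\times\partial E'$. Approximate $\varpi$ weakly by measures $m^{-1}\sum_j\delta_{\xi_j}$ that are invariant under conjugation, and put
$$\mathcal B(\zeta)=\prod_j\frac{\zeta-\xi_j}{1-\bar\xi_j\zeta}.$$
Then $-m^{-1}\log|\mathcal B|$ approximates $u$ uniformly on $\zeta(E)\cup\{\zeta_0\}$. Since $u(\zeta_0)<\beta$, we can fix $\mathcal B$ and $q\in(0,1)$ with
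$$|\mathcal B|\le q\ \text{ on }\zeta(E),\qquad |\mathcal B(\zeta_0)|\ge q^\beta .$$

Let $k=\lceil\log n/(2\log(1/q))\rceil$ and $F(w)=\zeta(w)^2\,\mathcal B(\zeta(w))^k$. Both required bounds on $F$ hold. The function $F$ is bounded and holomorphic off $\mathcal I$, commutes with conjugation, and is $O(w^{-2})$ at infinity. Cauchy's formula gives the integral representation with
$$\phi(x)=-\pi^{-1}\operatorname{Im}F(x+\mathrm i0),\qquad \int_{\mathcal I}\phi=0 .$$
The boundary values of $F$ have modulus one, and their argument has total variation $O(k)$. This gives the remaining properties of $\phi$. $\square$

### B.3 Proof of Proposition 2.5

(i) All the sets $\{\Phi_\nu<1\}$ contain a common neighborhood of infinity, so $\alpha_*>0$. If $\Phi_\nu(0)\le1$, then every $\alpha_\delta$ equals $1$, and Lemma 5.1 gives $\alpha(\nu)=1$. If $\Phi_\nu(0)>1$, then $\Phi_\nu>1$ on a neighborhood of $[0,a]$, by monotonicity on that segment and lower semicontinuity. With positive probability, the path hits $\mathcal I$ before leaving this neighborhood.

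(ii) The set $\{\Phi_{\delta_a}\ge1\}$ is the disc with center $a$ and radius $R_0=\sqrt{\gamma v(a)}$, and $\mathcal I$ contains one of its radii. The map $y=\sqrt{(a-w)/R_0}$ sends the slit disc onto the right half of the unit disc. There, the harmonic measure of the arc is $\frac4\pi\operatorname{Re}\arctan y$. Evaluate it at $y=\sqrt{a/R_0}$.

(iii) If $|w-b|>b\sqrt\gamma$, then $|w-x|>x\sqrt\gamma$ for every $x\in\mathcal I$. Thus $\{\Phi_{\delta_b}<1\}\subset\{\Phi_\nu<1\}$ for every $\nu$, and $\alpha_*=\alpha(\delta_b)$.

In the coordinate $y=(b-w)/(b\sqrt\gamma)$, the domain is the unit disc slit along $[0,y_0]$, and the starting point is $1/\sqrt\gamma$. By reflection, the harmonic measure of the circle extends harmonically to the complement of $[0,y_0]\cup[1/y_0,\infty]$, with boundary values $0$ and $2$. It is the real part of a Schwarz–Christoffel map of the half-plane onto a rectangle. On $[y_0,1]$ it is therefore proportional to $\mathcal J$, and it equals $1$ at $y=1$.

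(iv) The Cauchy transform of the semicircle law is $4\zeta/(b-a)$. Dividing its imaginary part by $-\operatorname{Im}w$, we find
$$\Phi_\nu=\frac{16\gamma}{(b-a)^2}\cdot\frac{|\zeta|^2}{1-|\zeta|^2}.$$
Hence $\{\Phi_\nu<1\}$ corresponds to the disc $|\zeta|^2<(1+16\gamma/(b-a)^2)^{-1}$. The formula is the probability of hitting this disc from $\zeta_0$ before the unit circle. $\square$
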